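# How Many Random Frequencies Does a Diversity Score Need? Dimension Reduction for Kernel Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

The FKEA method of Ospanov et al. [1] estimates the Gaussian-kernel score $V=\mathrm{VENDI}_\alpha$ from $r$ random linear measurements of each sample. Its output never exceeds $2r$, so it needs $r=\Omega(V)$. We show that for every order $\alpha>1$, a number of these measurements polylogarithmic in $V$ suffices, independently of the sample size and data dimension. The measurements recover the entire kernel matrix with relative error $\epsilon$ in Schatten $\alpha$-norm. For integer orders at every bandwidth, and for all orders at most bandwidths, the sharp worst-case number for the projection estimator is

$$r=\Theta\Big(\big(\epsilon^{-1}\log V\big)^{\max\{2,\ \alpha/(\alpha-1)\}}\Big).$$

For $1<\alpha\le2$, no Euclidean embedding achieves this matrix approximation in a smaller order of dimension, even if it is nonlinear and data-dependent. At $\alpha=1$ the phenomenon disappears: a random projection of $n$ samples can need $\Omega(n)$ dimensions to preserve the score within a constant factor.

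## 1 Introduction

The diversity of a generative model can be measured without reference data through the eigenvalues of a kernel matrix of its samples. The VENDI family [2, 3] and its order-2 member RKE [4] turn these eigenvalues into an effective number of modes. To compute the scores at scale, Ospanov et al. [1] introduced FKEA, which draws frequencies $\omega_1,\dots,\omega_r$ and represents a sample $x$ by the features $\cos(\omega_k^\top x)$ and $\sin(\omega_k^\top x)$.

The resulting covariance matrix has rank at most $2r$. FKEA therefore needs about $V/2$ frequencies before it can report $V$ modes. However, the parameter $r$ plays two roles. It limits the rank, and it counts the linear measurements $\omega_k^\top x$ taken of each sample. The rank argument says nothing about the second role, which suggests the following question:

> *How many of FKEA's measurements are needed to recover the score?*

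We study the simplest alternative use of the measurements, which treats them as a Johnson–Lindenstrauss (JL) projection [6] and evaluates the score of the projected samples. The JL lemma does not explain when this works. We exhibit data for which every kernel entry is preserved within a factor $1\pm\epsilon$, while $\mathrm{VENDI}_1$ drops by a power of $n$. The answer depends on the entropy order. Our contributions are:

- A lower bound of $\Omega(n)$ dimensions at order one.
- A relative-error guarantee in $\mathrm{polylog}(V)$ dimensions for every order $\alpha>1$, every dataset, and every bandwidth.
- Matching upper and lower bounds with exponent $\max\{2,\alpha/(\alpha-1)\}$, valid at all bandwidths for integer orders and outside an arbitrarily small fraction of bandwidths otherwise.
- Optimality of the matrix approximation among all Euclidean embeddings when $1<\alpha\le2$.

## 2 Related Work

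**Approximation of kernel entropy scores.** The guarantees for FKEA in [1] are additive in $V^{(1-\alpha)/\alpha}$, and below order two they require a finite-dimensional feature map. Ospanov and Farnia [5] treat infinite-dimensional kernels by passing to a truncated score. Our guarantees are multiplicative and concern the untruncated Gaussian score. Random projections have also been tested empirically in Vendi-based data selection with gradient features [13].

**Dimension reduction for kernels and diversity.** Random Fourier features preserve kernel distances with relative error in low dimension [7–9], and oblivious sketches give spectral approximations of Gaussian kernel matrices [10]. These are explicit feature maps, so their output dimension obeys the same rank restriction as FKEA. Closest to our question are Backurs et al. [11], who project the data to preserve kernel density values, and Gao et al. [12], who treat distance-based diversity measures. We are not aware of earlier sharp dimension bounds for the Schatten norms of a Gaussian kernel matrix.

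**Analytic tools.** Uniform smoothness was applied to random matrix products by Huang et al. [14], and recursively to matrix polynomials by Chen and Brandão [15]. Lemma 2 uses this technique. We combine it with Pisier's $K$-convexity theorem [16]. The complex-time argument in Theorem 5 is in the spirit of the Bernstein–Markov inequalities of Eskenazis and Ivanisvili [17].

## 3 Preliminaries

### 3.1 Kernel Matrices and VENDI Scores

For samples $X=(x_1,\dots,x_n)$ in $\mathbb R^d$ and a bandwidth $\sigma$, the normalized kernel matrix is

$$\rho(X,\sigma)=\frac1n\Big[\exp\big(-|x_i-x_j|^2/2\sigma^2\big)\Big]_{i,j}.$$

It is positive semidefinite with unit trace. We write $\|\cdot\|_\alpha$ for the Schatten norm, the $\ell_\alpha$ norm of the singular values. For $1<\alpha<\infty$, set

$$\alpha'=\frac{\alpha}{\alpha-1},\qquad p=\min\{\alpha,2\},\qquad q=\max\{\alpha',2\},$$

so that $1/p+1/q=1$. The scores are

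$$\mathrm{VENDI}_\alpha(X,\sigma)=\|\rho\|_\alpha^{-\alpha'},\qquad \mathrm{VENDI}_1(X,\sigma)=e^{H(\rho)},$$

where $H(\rho)=-\operatorname{Tr}\rho\log\rho$. We abbreviate $L=1+\log\mathrm{VENDI}_\alpha(X,\sigma)$. Throughout, $C$ and $c$ are positive constants that depend only on $\alpha$.

### 3.2 The Projection Estimator

Draw the FKEA frequencies $\omega_1,\dots,\omega_r\sim\mathcal N(0,\sigma^{-2}I_d)$ independently, and define

$$\widehat x_i=\frac1{\sqrt r}\big(\omega_1^\top x_i,\dots,\omega_r^\top x_i\big),\qquad \widehat\rho=\rho(\widehat X,1).$$

The estimated score is $\mathrm{VENDI}_\alpha(\widehat X,1)$. For $\Delta=x_i-x_j$, FKEA estimates the kernel entry by the average $\frac1r\sum_k\cos(\omega_k^\top\Delta)$. The projection estimator uses the product $\prod_k\exp(-(\omega_k^\top\Delta)^2/2r)$, which has no rank restriction.

## 4 Dimension Complexity of VENDI Scores

All our lower bounds use the simplex $X_{n,a}$ with points $x_i=\sigma\sqrt a\,e_i\in\mathbb R^n$. With $u=(1,\dots,1)^\top/\sqrt n$, its kernel matrix is

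$$\rho=e^{-a}uu^\top+(1-e^{-a})I/n.\tag{1}$$

The proofs of all theorems are in Appendix A. We begin with order one.

**Theorem 1.** *Let $n\ge3$ and $r\le n$. If $Y=(y_1,\dots,y_n)$ lies in $\mathbb R^r$ and $\frac1n\sum_i|y_i|^2\le1+1/\log n$, then*

$$\mathrm{VENDI}_1(Y,1)\le9\,(r/n)^{1/(2e)}\ \mathrm{VENDI}_1(X_{n,1},\sigma).$$

*The random projection of $X_{n,1}$ satisfies the hypothesis with probability at least $1-2(\log n)^2/(nr)$.*

Above order one, the following obstruction applies to every embedding.

**Theorem 2.** *Let $\alpha>1$, $a\ge2$, $0<\epsilon\le1/100$ and $n\ge(e^a/\epsilon)^{\alpha'}$. Then $X_{n,a}$ has $L=\Theta(a)$. If any configuration $Y$ in $\mathbb R^r$ satisfies $\|\rho(Y,1)-\rho\|_\alpha\le\epsilon\|\rho\|_\alpha$, then*

$$r\ge\Big(\frac{a}{128\,\epsilon}\Big)^{\alpha'}.$$

For random projections, the exponent is also at least two. Moreover, asking only for the score does not reduce the exponent.

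**Theorem 3.** *Fix $\alpha>1$, $a\ge4$ and $r$. For $X=X_{n,a}$, the following hold with probability tending to one as $n\to\infty$:*

1. *$\|\widehat\rho-\rho\|_\alpha\ge\min\{1/6,\ a/(3\sqrt r)\}\,\|\rho\|_\alpha$.*
2. *If $r<(a/4)^q$, then $\mathrm{VENDI}_\alpha(\widehat X,1)\le\frac12\mathrm{VENDI}_\alpha(X,\sigma)$.*

## 5 Recovering Kernel Entropy from Polylogarithmically Many Frequencies

The error of the projection estimator is controlled by how fast the score falls as the bandwidth grows. Fix $X$, $\sigma$ and $\alpha>1$. Let $N(s)=\|\rho(X,\sigma/\sqrt s)\|_\alpha$, with $N(0)=1$.

**Definition 1.** For $M\ge1$, the bandwidth $\sigma$ is *$M$-regular* if $N(s)\le6e^{M(1-s)}N(1)$ for all $s\in[0,1]$.

**Theorem 4.** *Let $\alpha>1$ and $0<\epsilon<1$. If $\sigma$ is $M$-regular and $r\ge(CM/\epsilon)^q$, then*

$$\mathbb E\|\widehat\rho-\rho\|_\alpha\le\epsilon\|\rho\|_\alpha.$$

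Regularity requires no assumption on the data, because the score itself controls it.

**Theorem 5.** *For every dataset and every $\alpha>1$:*

1. *If $\alpha$ is an integer, every bandwidth is $L$-regular.*
2. *Every bandwidth is $CL^{1+|1-2/\alpha|}$-regular.*
3. *For every $\sigma_0>0$ and $\eta\in(0,1)$, every $\sigma\in[\sigma_0,2\sigma_0]$ outside a set of measure at most $\eta\sigma_0$ is $(CL/\eta)$-regular.*

*In each statement, $L$ is evaluated at the bandwidth in question.*

**Corollary 1.** *Let $M$ be any applicable value from Theorem 5, and let $r\ge(CM/\epsilon)^q$. With probability at least $0.9$, the sorted eigenvalues of $\widehat\rho$ and $\rho$ satisfy $\|\widehat\lambda-\lambda\|_{\ell_\alpha}\le\epsilon\|\lambda\|_{\ell_\alpha}$, and*

$$1-\epsilon\ \le\ \frac{\mathrm{VENDI}_\alpha(\widehat X,1)}{\mathrm{VENDI}_\alpha(X,\sigma)}\ \le\ 1+\epsilon.$$

This follows from Theorem 4 with accuracy $c\epsilon$, Markov's inequality, and Mirsky's inequality $\|\widehat\lambda-\lambda\|_{\ell_\alpha}\le\|\widehat\rho-\rho\|_\alpha$.

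**Remark 1.** Moving $\sigma$ within $[\sigma_0,2\sigma_0]$ changes the simplex parameter $a$ by a factor of at most four. Our lower bounds therefore hold throughout the interval. For fixed $\eta$, they match the upper bound $(L/\epsilon)^q$ in both $L$ and $\epsilon$ for matrix approximation, and in $L$ for the score alone.

Table 1 lists the consequences for the three orders used in the experiments of [1].

| Score | FKEA | Projection, 99% of bandwidths | Projection, every bandwidth |
|---|---|---|---|
| RKE | $\Omega(V)$ | $\Theta(\log^2V)$ | $\Theta(\log^2V)$ |
| $\mathrm{VENDI}_{1.5}$ | $\Omega(V)$ | $\Theta(\log^3V)$ | $O(\log^4V)$ |
| $\mathrm{VENDI}_1$ | $\Omega(V)$ | $\Omega(n)$* | $\Omega(n)$ |

*Table 1. Worst-case number of frequencies for estimating a large score $V$ within 10%. The starred entry is justified at the end of Appendix A.1.*

## 6 Conclusion

For every order above one, FKEA's measurements determine the score long before their number reaches the number of modes. The exponent of $\log V$ is two for $\alpha\ge2$ and equals the Hölder conjugate of $\alpha$ below two. It diverges as $\alpha\downarrow1$, where projection to sublinear dimension fails. The remaining gaps are described in Appendix B.

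## References

[1] A. Ospanov, J. Zhang, M. Jalali, X. Cao, A. Bogdanov, F. Farnia. Towards a scalable reference-free evaluation of generative models. NeurIPS, 2024.

[2] D. Friedman, A. B. Dieng. The Vendi score. TMLR, 2023.

[3] A. Pasarkar, A. B. Dieng. Cousins of the Vendi score. AISTATS, 2024.

[4] M. Jalali, C. T. Li, F. Farnia. An information-theoretic evaluation of generative models in learning multi-modal distributions. NeurIPS, 2023.

[5] A. Ospanov, F. Farnia. Do Vendi scores converge with finite samples? UAI, 2025.

[6] W. Johnson, J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. Contemp. Math. 26, 1984.

[7] D. Chen, J. Phillips. Relative error embeddings for the Gaussian kernel distance. arXiv:1602.05350.

[8] K. Cheng, S. Jiang, L. Wei, Z. Wei. On the relative error of random Fourier features for preserving kernel distance. arXiv:2210.00244.

[9] S. Dutta, K. Dutta. Low-dimensional embeddings for Gaussian kernels on manifolds. arXiv:2609.15179.

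[10] T. Ahle et al. Oblivious sketching of high-degree polynomial kernels. arXiv:1909.01410.

[11] A. Backurs et al. Efficiently computing similarities to private datasets. ICLR, 2024.

[12] J. Gao et al. Randomized dimensionality reduction for Euclidean maximization and diversity measures. arXiv:2506.00165.

[13] C. Lee et al. Spokes: Optimizing for diverse pretraining data selection. arXiv:2606.15216.

[14] D. Huang, J. Niles-Weed, J. Tropp, R. Ward. Matrix concentration for products. arXiv:2003.05437.

[15] C.-F. Chen, F. Brandão. Average-case speedup for product formulas. arXiv:2111.05324.

[16] G. Pisier. Holomorphic semi-groups and the geometry of Banach spaces. Ann. of Math. 115, 1982.

[17] A. Eskenazis, P. Ivanisvili. Dimension independent Bernstein–Markov inequalities in Gauss space. J. Approx. Theory, 2020.

[18] K. Ball, E. Carlen, E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. Invent. Math. 115, 1994.

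[19] T. Hytönen, J. van Neerven, M. Veraar, L. Weis. *Analysis in Banach Spaces, Volume II.* Springer, 2017.

## Appendix A: Proofs

### A.1 Proof of Theorem 1

Concavity of entropy and (1) give $H(\rho)\ge(1-1/e)\log n$. Expand the kernel of $Y$ as

$$e^{-|y_i|^2/2}e^{-|y_j|^2/2}\Big(1+y_i^\top y_j+\sum_{m\ge2}\frac{(y_i^\top y_j)^m}{m!}\Big).$$

This splits $\rho(Y,1)$ into three positive semidefinite matrices of ranks at most $1$, $r$ and $n$. The first two have traces

$$\pi_0=\frac1n\sum_ie^{-|y_i|^2},\qquad \pi_1=\frac1n\sum_i|y_i|^2e^{-|y_i|^2}.$$

The entropy of a mixture is at most the entropy of its weights plus the average entropy of its components. With $\theta=\log(n/r)/\log n\in[0,1]$, we obtain

$$H(\rho(Y,1))\le\log3+(1-\pi_0-\theta\pi_1)\log n.$$

The function $f(s)=(1+\theta s/2)e^{-s}$ is convex, decreasing and 1-Lipschitz on $[0,\infty)$. By Jensen's inequality,

$$\pi_0+\theta\pi_1\ge f\Big(1+\frac1{\log n}\Big)\ge\frac{1+\theta/2}{e}-\frac1{\log n}.$$

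Hence $H(\rho(Y,1))-H(\rho)\le\log(3e)-\log(n/r)/(2e)$, and $3e<9$. For the random projection, $\frac1n\sum_i|\widehat x_i|^2$ has law $\chi^2_{nr}/(nr)$, so Chebyshev's inequality gives the probability bound. ∎

For $X_{n,a}$, the same argument with $f(a)$ in place of $f(1)$ gives the exponent $ae^{-a}/2$. This is bounded below for $a\in[1/4,1]$, which covers a whole interval $[\sigma_0,2\sigma_0]$.

### A.2 Proof of Theorem 2

By (1) and $\|I/n\|_\alpha=n^{-1/\alpha'}\le\epsilon e^{-a}$, we have $e^{-a}\le\|\rho\|_\alpha\le(1+\epsilon)e^{-a}$. Thus $L=\Theta(a)$, and $R=\rho(Y,1)$ satisfies

$$\|R-e^{-a}uu^\top\|_\alpha\le3\epsilon e^{-a}.$$

Let $\lambda$ be the top eigenvalue of $R$, with a real unit eigenvector $v$ such that $u^\top v\ge0$. Mirsky's inequality gives

$$|\lambda-e^{-a}|\le3\epsilon e^{-a},\qquad \big\|R|_{v^\perp}\big\|_\alpha\le3\epsilon e^{-a}\le4\epsilon\lambda.\tag{2}$$

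Also $(u^\top v)^2\ge1-6\epsilon$, so $|u-v|^2\le12\epsilon$. It follows that the set $J=\{i:v_i\ge1/(2\sqrt n)\}$ has at least $n/2$ elements.

Translate and rotate $Y$ so that

$$\sum_iv_i^2y_i=0,\qquad \sum_iv_i^2y_iy_i^\top=\operatorname{diag}(s_1,\dots,s_r),$$

and put $S=\sum_ks_k$.

**The total variance is large.** The average of $|y_i|^2$ over $J$ is at most $8S$. The same bound therefore holds for the average of $|y_i-y_j|^2/2$ over $J\times J$. Testing $R$ on the indicator of $J$ and applying Jensen's inequality gives $\lambda\ge\frac12e^{-8S}$. By (2), $8S\ge a-1$, so $S\ge a/16$.

**Each direction contributes to the spectrum.** Fix $k$ with $s_k>0$. Let $z_k=(v_iy_{ik})_i$ and $w_k=z_k^\top Rz_k/\lambda$. For $\omega\sim\mathcal N(0,I_r)$, define

$$g(\omega)=(n\lambda)^{-1/2}\sum_iv_ie^{\mathrm i\omega^\top y_i}.$$

Using $Rv=\lambda v$, we have

$$\mathbb E|g|^2=1,\qquad \mathbb E|\partial_kg|^2=w_k,\qquad \mathbb E[\bar g\,\partial_k^2g]=-s_k.$$

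Gaussian integration by parts gives

$$\mathbb E[\bar g\,\partial_k^2g]=\mathbb E\big[\overline{(\omega_kg-\partial_kg)}\,\partial_kg\big],\qquad \mathbb E|\omega_kg-\partial_kg|^2=1+w_k,$$

where $\omega_k$ here denotes a coordinate of $\omega$. By Cauchy–Schwarz, $s_k^2\le w_k(1+w_k)$. Considering $w_k\le1$ and $w_k>1$ separately yields $w_k/s_k\ge\frac12\min\{s_k,1\}$.

The vectors $z_k/\sqrt{s_k}$ are orthonormal and lie in $v^\perp$. The corresponding diagonal entries of $R$ are $\lambda w_k/s_k$. The $\ell_\alpha$ norm of a diagonal is at most the Schatten norm, so (2) gives

$$\big\|(\min\{s_k,1\})_k\big\|_{\ell_\alpha}\le8\epsilon<1.$$

Thus every $s_k$ is less than one. Hölder's inequality now gives $a/16\le S\le8\epsilon r^{1/\alpha'}$. ∎

### A.3 Proof of Theorem 3

The projected points are independent with law $\mathcal N(0,sI_r)$, where $s=a/r$. Set

$$\mu=(1+2s)^{-r/2}\ge e^{-a},\qquad b=\frac{s}{1+2s}=\frac a{r+2a}.$$

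As $n\to\infty$, we have $\|\rho\|_\alpha\to e^{-a}$. The other limits below hold in probability, by the law of large numbers for V-statistics.

**Part 1.** For independent projected points $y,y'$, let

$$f(y)=\mathbb E_{y'}e^{-|y-y'|^2/2}=(1+s)^{-r/2}e^{-|y|^2/(2+2s)}.$$

Then $\mathbb Ef=\mu$ and $\mathbb Ef^2=\mu^2(1-b^2)^{-r/2}$. Since $\rho u$ is parallel to $u$, the squared length of the component of $(\widehat\rho-\rho)u$ orthogonal to $u$ tends to $\operatorname{Var}f\ge\mu^2rb^2/2$. The relative error is therefore at least $b\sqrt{r/2}-o(1)$. The quantity $b\sqrt{r/2}$ exceeds $a/(3\sqrt r)$ if $r\ge2a$, and exceeds $1/6$ otherwise.

**Part 2.** Consider $u$ and the $r$ vectors $(\widehat x_{ik}/\sqrt{ns})_i$. Their Gram matrix tends to the identity. The quadratic form of $\widehat\rho$ tends to $\mu$ on $u$, and on each other vector it tends to

$$s^{-1}\,\mathbb E\big[y_ky_k'e^{-|y-y'|^2/2}\big]=\mu b.$$

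Hence $\|\widehat\rho\|_\alpha^\alpha\ge\mu^\alpha(1+rb^\alpha)-o(1)$. Using $x-\log(1+x)\ge x^2/(2+2x)$ at $x=2s$, we get

$$\log\frac{\mathrm{VENDI}_\alpha(X,\sigma)}{\mathrm{VENDI}_\alpha(\widehat X,1)}\ge\frac{\alpha'a^2}{r+2a}+\frac{\log(1+rb^\alpha)}{\alpha-1}-o(1).$$

If $r+2a\le a^2$, the first term exceeds $\log2$. Otherwise $r>a^2/2\ge2a$, and the hypothesis $r<(a/4)^q$ forces $q=\alpha'$. Then $rb^\alpha\ge(a/2)^\alpha r^{1-\alpha}>2^\alpha$, so the second term exceeds $\log2$. ∎

### A.4 Proof of Theorem 4

We use two published facts. Both hold for $1<\alpha<\infty$, with constants independent of all dimensions.

**Uniform smoothness** (Clarkson–McCarthy for $\alpha\le2$, Ball–Carlen–Lieb for $\alpha\ge2$; see [18]). With $b_\alpha=2\max\{1,\alpha-1\}$,

$$\|A+B\|_\alpha^p+\|A-B\|_\alpha^p\le2\|A\|_\alpha^p+b_\alpha\|B\|_\alpha^p.\tag{3}$$

**Gaussian $K$-convexity** ([16]; see [19, §7.4]). For a random matrix $F$, write $\|F\|_{L^2}=(\mathbb E\|F\|_\alpha^2)^{1/2}$. If $F$ is a function of a standard Gaussian vector $g$, then

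$$\Big\|\sum_ag_a\,\mathbb E[g_aF]\Big\|_{L^2}\le C\|F\|_{L^2}.\tag{4}$$

Rescale so that $\sigma=1$. The following commuting operators multiply entry $(i,j)$ of a matrix by the indicated function of $\Delta=x_i-x_j$:

$$U_\omega:\ e^{\mathrm i\omega^\top\Delta},\qquad D_\omega:\ \mathrm i\omega^\top\Delta,\qquad P_s:\ e^{-s|\Delta|^2/2},\qquad \Psi_\omega:\ e^{-(\omega^\top\Delta)^2/2r}.$$

The operator $U_\omega$ is conjugation by a diagonal unitary matrix. For a standard Gaussian $\omega$, we have $P_s=\mathbb EU_{\sqrt s\omega}$, so $P_s$ contracts every Schatten norm.

Put $\rho_s=P_s(uu^\top)$. Then $N(s)=\|\rho_s\|_\alpha$ is nonincreasing, and regularity gives

$$N(s)\le6e^{M(1-s)_+}N(1)\qquad(s\ge0).\tag{5}$$

Finally, let $\Phi=\mathbb E\Psi_\omega$ and $\Omega_\omega=\Psi_\omega-\Phi$. The proof rests on three lemmas. The first says that one frequency has little effect on a smoothed matrix.

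**Lemma 1.** *For every matrix $B$ and every $\delta>0$,*

$$\|D_\omega^2P_\delta B\|_{L^2}\le\frac C\delta\|B\|_\alpha,\qquad \|\Omega_\omega P_\delta B\|_{L^2}\le\frac C{r\delta}\|B\|_\alpha.$$

*Proof.* Applying (4) to $F=U_{\sqrt\delta\omega}B$ gives

$$\|D_\omega P_\delta B\|_{L^2}\le C\delta^{-1/2}\|B\|_\alpha.\tag{6}$$

The same bound holds at exponent $\alpha'$. For the trace inner product,

$$\langle A,\mathbb ED_\omega^2P_\delta B\rangle=-\mathbb E\langle D_\omega P_{\delta/2}A,\ D_\omega P_{\delta/2}B\rangle.$$

By duality, $\|\mathbb ED_\omega^2P_\delta B\|_\alpha\le C\|B\|_\alpha/\delta$.

For the centered part, take an independent copy $\omega'$. The vectors $g=(\omega+\omega')/\sqrt2$ and $g'=(\omega-\omega')/\sqrt2$ are independent standard Gaussians, and $D_\omega^2-D_{\omega'}^2=2D_gD_{g'}$. Jensen's inequality and two applications of (6) give

$$\|(D_\omega^2-\mathbb ED_\omega^2)P_\delta B\|_{L^2}\le2\|D_gP_{\delta/2}D_{g'}P_{\delta/2}B\|_{L^2}\le C\|B\|_\alpha/\delta.$$

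This proves the first claim.

Next, $\Psi_\omega=\mathbb E_\xi U_{\xi\omega/\sqrt r}$ for a scalar standard Gaussian $\xi$. Taylor's formula for the isometry group $t\mapsto U_{t\omega}$ gives $\|(\Psi_\omega-I)A\|_\alpha\le\|D_\omega^2A\|_\alpha/(2r)$. Take $A=P_\delta B$. Centering costs at most a factor of two. ∎

**Lemma 2.** *For each $S\subseteq\{1,\dots,r\}$, let $F_S$ be a matrix function of $(\omega_k)_{k\in S}$ with mean zero in each of these variables separately. Then*

$$\mathbb E\Big\|\sum_SF_S\Big\|_\alpha^p\le\sum_Sb_\alpha^{|S|}\,\mathbb E\|F_S\|_\alpha^p.$$

*Proof.* Write the sum as $A+B$, where $B$ collects the sets containing $r$. Jensen's inequality in $\omega_r$ gives $\mathbb E\|A-B\|_\alpha^p\ge\mathbb E\|A\|_\alpha^p$. By (3),

$$\mathbb E\|A+B\|_\alpha^p\le\mathbb E\|A\|_\alpha^p+b_\alpha\mathbb E\|B\|_\alpha^p.$$

Apply induction on $r$ to $A$, and to $B$ conditionally on $\omega_r$. ∎

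The third lemma lets us discard a remainder that is small only in Frobenius norm, even when $\alpha<2$.

**Lemma 3.** *If $A=B+R$ and $\|A\|_1\le2$, then $\|A\|_\alpha\le\|B\|_\alpha+3\|R\|_2^{2/q}$.*

*Proof.* This is immediate if $\alpha\ge2$ or $R=0$. Otherwise, let $\tau=\|R\|_2$ and $j=\lfloor\tau^{-2}\rfloor$. The $\ell_\alpha$ norm of the $j$ largest singular values obeys the triangle inequality. For $A$, it is therefore at most

$$\|B\|_\alpha+j^{1/\alpha-1/2}\tau\le\|B\|_\alpha+\tau^{2/q}.$$

The remaining singular values of $A$ are at most $2/(j+1)\le2\tau^2$, and their sum is at most 2. Their $\ell_\alpha$ norm is thus at most $2\tau^{2/q}$. ∎

*Proof of Theorem 4.* By the hypothesis on $r$, we may assume $r\ge M^2$. Expand

$$\widehat\rho=\prod_{k=1}^r(\Phi+\Omega_{\omega_k})\rho_0=\sum_SF_S,\qquad F_S=\Big(\prod_{k\in S}\Omega_{\omega_k}\Big)\Phi^{r-|S|}\rho_0.$$

Since $\Phi=\mathbb E_\xi P_{\xi^2/r}$, we have $\Phi^{r-l}=\mathbb EP_{T_l}$, where $T_l\sim\chi^2_{r-l}/r$. For $0\le l\le r/10$, the chi-square moment formulas give

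$$\mathbb ET_l^{-2l}\le\Big(\frac r{r-5l}\Big)^{2l}\le4^l\tag{7}$$

and

$$\mathbb Ee^{2M(1-T_l)_+}\le1+e^{2M}\Big(1+\frac{4M}r\Big)^{-(r-l)/2}\le1+e^{2l+4}.\tag{8}$$

The last step uses $\log(1+x)\ge x-x^2/2$.

**Step 1: a single term.** Let $1\le l=|S|\le r/10$. Given $T_l=T$, set $\delta=T/(l+M)$ and distribute the smoothing among the factors:

$$\Big(\prod_{k\in S}\Omega_{\omega_k}\Big)\rho_T=\Big(\prod_{k\in S}\Omega_{\omega_k}P_\delta\Big)\rho_{M\delta}.$$

Apply Lemma 1 successively to the independent frequencies. Since $M(1-M\delta)_+\le M(1-T)_++l$, inequality (5) bounds the $L^2$ norm of this matrix by

$$6N(1)\Big(\frac{C(l+M)}{rT}\Big)^le^{M(1-T)_+}.$$

Averaging over $T$, using Minkowski's inequality, Cauchy–Schwarz, (7) and (8), we obtain

$$\|F_S\|_{L^2}\le N(1)\Big(\frac{C(l+M)}r\Big)^l.\tag{9}$$

**Step 2: low degrees.** Let $B=\sum_{1\le|S|\le cr}F_S$, with $c\le1/10$ to be chosen. Lemma 2, (9) and $\binom rl\le(er/l)^l$ give

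$$\frac{\mathbb E\|B\|_\alpha^p}{N(1)^p}\le\sum_{1\le l\le cr}\Big[C_1\Big(\frac lr\Big)^{p-1}+\frac\theta l\Big]^l,\qquad \theta=C_1M^pr^{1-p},$$

where $C_1$ depends only on $\alpha$. Choose $c$ so that $C_1c^{p-1}\le1/4$. The hypothesis on $r$ ensures $\theta\le1/4$. Each bracket is then at most $\min\{1/2,\,2l\theta\}$, so the sum is at most $\sum_{l\ge1}2l\theta\,2^{1-l}=8\theta$. Hence

$$\mathbb E\|B\|_\alpha\le CMr^{-1/q}N(1).$$

**Step 3: high degrees.** Let $R=\sum_{|S|>cr}F_S$. Fix an entry and put $t=|\Delta|^2/r$. The multiplier of $\Psi_\omega$ at this entry has mean $\mu=(1+t)^{-1/2}$ and variance $v=(1+2t)^{-1/2}-\mu^2$. The inequality $4(1+t)^2\le(2+t)^2(1+2t)$ shows that $\mu^2+2v\le1$. By orthogonality,

$$n^2\,\mathbb E|R_{ij}|^2=\sum_{l>cr}\binom rlv^l\mu^{2(r-l)}\le2^{-cr}(\mu^2+2v)^r\le2^{-cr}.$$

Thus $\mathbb E\|R\|_2^2\le2^{-cr}$. The matrix $\widehat\rho-\mathbb E\widehat\rho=B+R$ has trace norm at most 2, so Lemma 3 yields

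$$\mathbb E\|\widehat\rho-\mathbb E\widehat\rho\|_\alpha\le CMr^{-1/q}N(1)+3\cdot2^{-cr/q}.\tag{10}$$

**Step 4: bias.** We have $\mathbb E\widehat\rho=\mathbb E\rho_{T_0}$ and $\frac{d}{ds}\rho_s=\frac12\mathbb ED_\omega^2\rho_s$. For $s\ge1/2$, Lemma 1 with $\delta=1/(2M)$ and (5) give

$$\Big\|\frac d{ds}\rho_s\Big\|_\alpha\le CMe^{M(1-s)_+}N(1).$$

On the event $T_0\ge1/2$, integrate between $1$ and $T_0$. Then apply Cauchy–Schwarz with (8) and $\mathbb E(T_0-1)^2=2/r$. The complementary event has probability at most $e^{-r/16}$. Therefore

$$\|\mathbb E\widehat\rho-\rho\|_\alpha\le CMr^{-1/2}N(1)+2e^{-r/16}.\tag{11}$$

Finally, (5) at $s=0$ gives $N(1)\ge e^{-M}/6\ge e^{-\sqrt r}/6$. Both exponential remainders are thus at most $Cr^{-1/2}N(1)$. Adding (10) and (11) gives

$$\mathbb E\|\widehat\rho-\rho\|_\alpha\le CMr^{-1/q}\|\rho\|_\alpha,$$

which proves the theorem. ∎

### A.5 Proof of Theorem 5

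Keep the notation of A.4 and put $h(s)=-\log N(s)$. This function is continuous and nondecreasing, with $h(0)=0$ and $1+h(1)\le L$.

**Part 1.** For integer $\alpha$, the function $N(s)^\alpha=\operatorname{Tr}\rho_s^\alpha$ is a positive combination of exponentials in $s$, so it is log-convex. Hence $N(s)\le N(1)^s=e^{h(1)(1-s)}N(1)$ on $[0,1]$.

**Part 2.** Put $\beta=|1-2/\alpha|$ and allow complex times. The operator $P_z$ contracts the trace and operator norms for $z\ge0$, and it contracts the Frobenius norm for $\operatorname{Re}z\ge0$. Apply Stein interpolation on the strip $0\le\operatorname{Re}\zeta\le1$ to the bounded analytic families $P_{\tau\exp(\mathrm i\phi\zeta)}$, where $\tau>0$ and $|\phi|\le\pi/2$. It shows that $P_z$ contracts $\|\cdot\|_\alpha$ whenever $|\arg z|\le(1-\beta)\pi/2$.

Fix $s\in(0,1)$ and let $b=(N(1)/2)^{\alpha'}$. The eigenvalues of $\rho_s$ below $b$ have $\ell_\alpha$ norm at most $b^{1/\alpha'}\le N(s)/2$. At most $1/b$ eigenvalues remain. A norming functional for the remaining part is a matrix $A$ with

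$$\|A\|_{\alpha'}=1,\qquad \|A\|_2\le b^{-1/2},\qquad \operatorname{Tr}(A\rho_s)\ge N(s)/2.$$

On the half-disc $\{|w|\le1,\ \operatorname{Re}w\ge0\}$, define

$$g(w)=\operatorname{Tr}\big(A\rho_{1-w^{1+\beta}}\big).$$

This function is continuous, and holomorphic in the interior. The Frobenius contraction gives $|g|\le b^{-1/2}$ everywhere. On the diameter, $-w^{1+\beta}$ lies in the sector above, so $|g|\le N(1)$ there.

The harmonic measure of the arc, seen from $w\in(0,1)$, is $\frac4\pi\arctan w\le2w$. Subharmonicity of $\log|g|$ therefore gives $|g(w)|\le N(1)\big(b^{-1/2}/N(1)\big)^{2w}$. At $w=(1-s)^{1/(1+\beta)}$, this yields

$$N(s)\le2N(1)\exp\Big(3\alpha'\big(1+h(1)\big)(1-s)^{1/(1+\beta)}\Big).\tag{12}$$

The bound extends to $s\in\{0,1\}$ by continuity. Since $x\le1+x^{1+\beta}$ and $2e<6$, the bandwidth is $M$-regular with $M=(3\alpha'L)^{1+\beta}$.

**Part 3.** Normalize $\sigma_0=1$ and write $\sigma=t^{-1/2}$ for $t\in[1/4,1]$. Choose $s_0<1$ with $3\alpha'(1-s_0)^{1/(1+\beta)}=1/2$. Then (12) implies $1+h(1)\le4(1+h(s_0))$. This argument applies at every bandwidth. Iterating it a number of times that depends only on $\alpha$ gives

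$$1+h(1)\le C(1+h(t))\qquad(1/4\le t\le1).\tag{13}$$

Set $M=8(1+h(1))/\eta$. Let $E$ be the set of $t\in[1/4,1]$ for which $h(t)-h(s)>M(t-s)$ for some $s\in[0,t)$. The weak-type maximal inequality on the line, applied to the measure $dh$ on $[0,1]$, gives $|E|\le2h(1)/M\le\eta/4$. Since $|d\sigma/dt|\le4$, the corresponding bandwidths have measure at most $\eta$.

For $t\notin E$ and $s\in[0,1]$, we have $N(st)\le e^{M(1-s)}N(t)$. The bandwidth $t^{-1/2}$ is therefore $M$-regular. By (13), $M\le CL/\eta$ with $L$ evaluated at that bandwidth. ∎

## Appendix B: Limitations

**Exceptional bandwidths.** For non-integer $\alpha$, we do not know whether every bandwidth is $O(L)$-regular. On the exceptional set of Theorem 5, our upper bound remains polylogarithmic but does not match the lower bound.

**Scope of optimality.** For $\alpha>2$, the exponent two is sharp for Gaussian projections, while our lower bound for arbitrary embeddings has exponent $\alpha'$. All our lower bounds concern Gaussian kernel matrices of embedded points. They do not cover arbitrary decoding of the measurements.

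**Computation.** The results reduce the number of measurements stored per sample and the cost of each kernel evaluation. They do not accelerate the eigendecomposition. The constants are not optimized, and we report no experiments.
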